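\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kp}{\kappa_+}
\newcommand{\km}{\kappa_-}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Provable Super-Convergence for Sampling\\ with a Bimodal Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient descent with one unstably large step per cycle can minimize a function with a bimodal Hessian in time logarithmic in the condition number $\kappa$. This letter asks whether the associated Gibbs distribution can be sampled that fast. Adding Langevin noise to the cycle is not enough: on a two-dimensional example, it is biased whenever it gains more than a constant factor. Nevertheless the answer is yes, and no assumption on the eigenvectors is needed. Suppose the Hessian eigenvalues lie everywhere in two clusters with condition numbers $\kp,\km$. If the Hessian is Lipschitz, sampling reduces to a problem with condition number $\kp\km$ times a squared logarithm. For narrow clusters, this gives high-accuracy samples in dimension $p$ from $\sqrt p$ times polylogarithmically many queries. The reduction extends to any fixed number of clusters. Without the Lipschitz assumption, polylogarithmically many gradients still give any fixed relative accuracy.
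\end{abstract}

\begin{IEEEkeywords}
Log-concave sampling, Langevin algorithms, cyclical learning rate, preconditioning
\end{IEEEkeywords}

\section{Introduction}

Suppose we want a sample from the density $\pi\propto e^{-f}$ on $\R^p$, where $\mu I\preceq\nabla^2f\preceq LI$. The basic method is the Langevin iteration
\begin{equation}\label{ula}
\theta_{t+1}=\theta_t-\eta_t\nabla f(\theta_t)+\sqrt{2\eta_t}\,\xi_t,\qquad \xi_t\sim\mathcal N(0,I).
\end{equation}
A stable learning rate is $O(1/L)$, whereas the flat directions need time $1/\mu$ to mix. The cost is therefore governed by $\kappa=L/\mu$. Better algorithms reach high accuracy with $\tilde O(\kappa\sqrt p)$ queries \cite{ac,fyc}, or Wasserstein error $\delta\sqrt{p/\mu}$ with $\mathrm{poly}(\kappa/\delta)$ queries \cite{cheng,shenlee}. Geometric random walks avoid the power of $\kappa$ but are superlinear in $p$ \cite{lv}. In general, one of these prices must be paid, since even Gaussians require $\tilde\Omega(\min\{\sqrt\kappa,p\})$ queries \cite{lower}.

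For minimization, Oymak \cite{oymak} showed that a bimodal Hessian removes the power of $\kappa$. His Unstable Cyclical Learning Rate (CLR) uses one large step $\eta_-$ and $T-1$ stable steps $\eta_+$ per period. It halves the error in $O(\kp\km\log\kappa)$ iterations, where $\kappa_\pm$ are the condition numbers of the Hessian on a fixed subspace and on its complement. The off-diagonal block, whose norm is called the cross-smoothness, must be smaller than $\mu$.

Here, we ask whether this super-convergence survives at positive temperature. Cyclical rates are already used for sampling, with the aim of exploring several modes \cite{csg}. Clustered spectra are known to speed up the minimization of quadratics \cite{goujaud} and of sums of non-interacting functions \cite{kelner}, as well as the sampling of Gaussians \cite{ns}. Multiscale stochastic integrators have been analyzed for given slow and fast variables \cite{elv,gkk}. Closest to our approach, Hird and Livingstone \cite{hl} bound the condition number after linear preconditioning, assuming that the Hessians stay close to a fixed matrix or that their eigenvectors stay aligned with it. We know of no earlier sampler that is polylogarithmic in $\kappa$ and sublinear in $p$ under the following condition, which involves only eigenvalues.

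\begin{definition}[Bimodal spectrum]\label{bim}
Let $\ell=\km\mu$ and $m=L/\kp$, with $\mu\le\ell<m\le L$. A function $f\in C^2(\R^p)$ has a bimodal spectrum if, at every $\theta$,
\begin{equation}\label{gap}
\mathrm{spec}\,\nabla^2f(\theta)\subset[\mu,\ell]\cup[m,L].
\end{equation}
\end{definition}

By the Courant--Fischer theorem, this includes the class of \cite[Def.~3]{oymak} with \emph{arbitrary} cross-smoothness. It also allows the eigenspaces to rotate. For example, let $A(\theta)$ be a fixed $2\times2$ matrix with well-separated positive eigenvalues, conjugated by the rotation of angle $a\log(1+\|\theta\|^2)$. For small $a$, the function $\frac12\theta^\top A(\theta)\theta$ has a bimodal spectrum, and its eigenvectors turn through every angle.

The obvious candidate is \eqref{ula} with an Unstable CLR, recording a sample after each run of stable steps. It can fail once the cross-smoothness is of order $\sqrt{\mu L}$.

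\begin{proposition}[Bias of the noisy cycle]\label{bias}
Let $\psi'(x)=\log(1+e^x)$ and
\[
f_s(y,z)=\tfrac12y^2+\tfrac s2z^2+\psi(y+\sqrt s\,z),
\]
whose Hessian spectrum lies in $[1,2]\cup[s,2s+1]$. Run \eqref{ula} with one step $\eta_-\le1$ followed by $T-1$ steps $\eta_+=O(1/s)$, where the schedule may depend on $s$. Suppose that $s$ times the average step tends to infinity with $s$. If $\nu_s$ is an invariant law of this cycle with finite mean, then $\liminf_{s\to\infty}W_1(\nu_s,\pi)>0$ in the coordinates $(y,\sqrt s\,z)$, in which $\pi$ does not depend on $s$.
\end{proposition}

The large step amplifies thermal fluctuations and throws the iterate far up one wall of the valley. The two walls return it at different angles, which creates a spurious drift. Our remedy is to apply the stabilizing steps to the \emph{increment}, before the large step is taken.

From now on we rescale so that $\mu=1$, and we are given $\theta_0$ within distance $R_0$ of the minimizer $\theta_\star$. For an accuracy $\delta\in(0,1/2]$ and a Lipschitz constant $M$ of the Hessian in operator norm, put
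\[
\Lambda=\log\big(\kappa p(2+M)(2+R_0)/\delta\big).
\]

\begin{theorem}[High-accuracy sampling]\label{main}
Let $f$ have a bimodal spectrum and an $M$-Lipschitz Hessian. One can construct a polynomial $G$ in $H_0=\nabla^2f(\theta_0)$, of degree $O(\sqrt{\kp}\log2\kappa)$, and a smooth strongly convex function $\tilde F$ on $\R^p$, with condition number $O(\kp\km\Lambda^2)$, such that:
\begin{enumerate}
\item[(i)] If $w$ has density proportional to $e^{-\tilde F}$, the law of $\theta_0+Gw$ is within $\delta$ of $\pi$ in total variation.
\item[(ii)] Evaluating $(\tilde F,\nabla\tilde F)$ takes one evaluation of $(f,\nabla f)$ and two multiplications by $G$.
\end{enumerate}
Consequently, $\pi$ can be sampled to total variation error $\delta$ with
\begin{equation}\label{cost}
\boxed{\kp\km\sqrt p\;\Lambda^{O(1)}}
\end{equation}
evaluations of $(f,\nabla f)$, each accompanied by $O(\sqrt{\kp}\log2\kappa)$ products of $H_0$ with a vector.

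For the class of \cite[Def.~3]{oymak} with any cross-smoothness, the same holds without the Lipschitz assumption. There, one may put $M=0$ in $\Lambda$, and the condition number is $O(\kp\km)$.
\end{theorem}

\noindent\textbf{Interpretation.} The product $\kp\km$ replaces $\kappa$, as it does for minimization. The constant $M$ enters only through a logarithm, so $f$ need not be close to a quadratic. For instance, let $\kappa_\pm=O(1)$ and $\kappa=p^2$, with $M,R_0,1/\delta$ polynomial in $p$. The total cost is then $\tilde O(\sqrt p)$, whereas $\tilde\Omega(p)$ queries are necessary without a gap \cite{lower}. Since the reduction is black-box, any improved sampler for well-conditioned targets improves \eqref{cost}. A Langevin step on $\tilde F$ uses a rate of order $1/L$ along the upper spectrum, and the unstably large rate $1/(\kp\km\Lambda^2)$ along the lower one.

\vspace{3pt}
\noindent\textbf{Why eigenvalues suffice.} Perturbation theory bounds the rotation of the eigenspaces only by $M\|\theta-\theta_0\|/(m-\ell)$. We obtain $\sqrt{\ell/m}$ times a logarithm. The reason is that the reflected proximal map of $f$, familiar from monotone operator theory \cite{minty}, is almost an isometry when its parameter lies inside the gap. That near-isometries rotate only logarithmically across scales is an idea of John \cite{john61}. Kalton \cite{kalton} showed that on a ball they are affine up to their distortion times $\log p$. Lemmas \ref{rigid} and \ref{secant} are versions of these two facts, and we prove them in the form we need.

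\section{Extension to More Clusters and Rough Hessians}

The matrix $G$ closes one gap and changes the rest of the spectrum only by constant factors. The construction can therefore be repeated.

\begin{theorem}[Several clusters]\label{multi}
Let $f$ have an $M$-Lipschitz Hessian whose spectrum lies everywhere in $k$ fixed subintervals of $[1,\kappa]$, with endpoint ratios $\kappa_1,\dots,\kappa_k$. Then (i) and (ii) of Theorem \ref{main} hold with condition number at most
\[
C_k\,\kappa_1\cdots\kappa_k\,\Lambda^{2k-2}
\]
and with $G$ a polynomial in $H_0$ of degree at most $(\kappa_1\cdots\kappa_k\Lambda)^{C_k}$. Here $C_k$ depends only on $k$.
\end{theorem}

Next we return to two clusters and drop both the Lipschitz assumption and the Hessian--vector products. Our argument no longer controls the Hessian at a single point. Instead, we take stable steps along finite differences at random points.

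\begin{definition}[Stable-step filter]\label{filter}
Fix $T,\iota,\beta$. Given a vector $x_0$, for $j=0,\dots,T-1$ draw $U_j$ uniformly from the unit ball around $\theta_0$ and set
\[
x_{j+1}=x_j-\frac{\|x_j\|}{\kappa\iota}\Big[\nabla f\Big(U_j+\frac{\iota x_j}{\|x_j\|}\Big)-\nabla f(U_j)\Big],
\]
with $x_{j+1}=0$ if $x_j=0$. Return $\hat G(x_0)=x_T+2\beta x_0$.
\end{definition}

We use this filter, with fresh randomness at each call, in a Langevin iteration with momentum. Starting from $(\theta_0,0)$,
\begin{equation}\label{alg}
\begin{aligned}
\theta_{n+1}&=\theta_n+h\,\hat G(v_n),\\
v_{n+1}&=(1-2h)v_n-\tfrac hb\,\hat G(\nabla f(\theta_n))+2\sqrt{h/b}\;\xi_n.
\end{aligned}
\end{equation}
If $\|\theta_{n+1}-\theta_0\|>1/\iota$, the state is reset to $(\theta_0,0)$.

\begin{theorem}[Gradients only]\label{rough}
Let $f$ have a bimodal spectrum. Put $\bar\kappa=\max(\kp,\km)$ and take $M=0$ in $\Lambda$. For suitable absolute constants $c_0,\dots,c_3$, set
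\begin{gather*}
\iota=e^{-c_0\Lambda},\quad \omega=c_1\bar\kappa\Lambda/\sqrt\kappa,\quad T=\lceil4\kappa\omega^2\Lambda\rceil,\\
\beta=6\omega\sqrt T,\quad b=25\kappa\beta^2,\quad h=c_2\delta^2/b,\quad N=\lceil c_3b\Lambda/h\rceil.
\end{gather*}
Then the iterate $\theta_N$ of \eqref{alg} can be coupled with $X\sim\pi$ so that
\begin{equation}\label{energy}
\E\ip{\nabla f(\theta_N)-\nabla f(X)}{\theta_N-X}\le\delta^2p.
\end{equation}
The number of gradient evaluations is $O(\bar\kappa^{10}\Lambda^{14}/\delta^2)$.
\end{theorem}

\noindent\textbf{Interpretation.} The cost is polylogarithmic in both $\kappa$ and $p$. By strong convexity, \eqref{energy} gives a $W_2$ error of at most $\delta\sqrt p$. It is stronger than that, because each direction is weighted by its curvature. With $\theta_\star$ in place of $\theta_N$ the left side equals $p$, so $\delta$ is a relative error. We have not optimized the exponents.

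\section{Proofs}

Below, $C$ is an absolute constant that may change between occurrences. We use the standard fact that an $a$-strongly log-concave law has second moment at most $p/a$ and fourth moment at most $C(p/a)^2$ about its mode.

\subsection{Proof of Proposition \ref{bias}}
Write $\zeta=\sqrt s\,z$, $\psi'_t=\psi'(y_t+\zeta_t)$ and $\tau=(T-1)\eta_+$. The assumptions give $s\eta_-\to\infty$ and $\tau=o(\eta_-)$. Up to centered Gaussian noise, the updates are
\[
y_{t+1}=y_t-\eta_t(y_t+\psi_t'),\qquad \zeta_{t+1}=\zeta_t-s\eta_t(\zeta_t+\psi_t').
\]
Start from $\nu_s$, so that times $0$ and $T$ have the same law. Suppose $W_1(\nu_s,\pi)\to0$ along a subsequence. Expectations of Lipschitz functions then converge to their values under $\pi$. Hence $\E|y_0|+\E|\zeta_0|=O(1)$ and
\[
\E(y_0+\psi_0')\to0,\qquad \E(-\zeta_0-\psi_0')_+\to c>0.
\]
The first limit holds because $\E_\pi\partial_yf_s=0$.

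Let $S=\eta_+\sum_{t=1}^{T-1}\E\psi'_t$. Since $\psi'\ge0$, unrolling the stable steps gives
\[
\E y_0=\E y_T\le(1-\eta_+)^{T-1}(\E y_1-S).
\]
As $\E y_1=\E y_0+o(\eta_-)$, we get $0\le S\le o(\eta_-)+O(\tau)=o(\eta_-)$. Unrolling also gives $\E|y_t|\le\E|y_1|+S+\sqrt{2\tau}=O(1)$.

For $1\le t<T$, Jensen's inequality and $(\zeta_t)_+\le\psi_t'+|y_t|$ give
\begin{align*}
\E(\zeta_t)_+-\E(\zeta_{t+1})_+&\le s\eta_+\E[(\zeta_t)_++\psi'_t]\\
&\le s\eta_+\E[2\psi'_t+|y_t|].
\end{align*}
Summing, $\E(\zeta_1)_+\le O(1)+s(2S+O(\tau))=o(s\eta_-)$. But Jensen's inequality for the large step gives $\E(\zeta_1)_+\ge(c+o(1))s\eta_-$, a contradiction.\qed

\subsection{Proof of Theorem \ref{main}}
For $\sigma>0$ let $\Psi(\theta)=\theta+\nabla f(\theta)/\sigma$. Its inverse $J$ is the proximal map of $f/\sigma$, which is $C^1$ and $1$-Lipschitz on $\R^p$. Let $Q(\theta)$ be the projection on the lower eigenspace of $\nabla^2f(\theta)$, and put $\alpha=\max(\ell/\sigma,\sigma/m)$. Wherever \eqref{gap} holds,
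\begin{equation}\label{jac}
\begin{gathered}
\nabla J(\Psi(\theta))=(I+\nabla^2f(\theta)/\sigma)^{-1},\\
\|\nabla J(\Psi(\theta))-Q(\theta)\|\le\alpha.
\end{gathered}
\end{equation}
For a fixed unit vector $e$, write $D_t(z)=(J(z+te)-J(z))/t$.

\begin{lemma}\label{rigid}
Let $f\in C^2(\R^p)$ be convex and satisfy \eqref{gap} on the ball of radius $6R$ around $J(z)$. If $\|z-z'\|\le R$ and $r\le|t|,|t'|\le R$, then
\[
\|D_t(z)-D_{t'}(z')\|\le C\alpha\log(2R/r).
\]
\end{lemma}
\begin{proof}
Since $\|D_t\|\le1$, we may assume $\alpha<1/4$. Let $\Phi=2J-I$. By \eqref{jac}, the singular values of $\nabla\Phi$ lie in $[1-2\alpha,1]$ on the ball of radius $6R$ around $z$.

We use the local form of Hadamard's inverse function theorem \cite{john68}. If $\|(\nabla\Phi)^{-1}\|\le1/c$ on the open ball of radius $\rho$ around $z$, then the local inverse of $\Phi$ at $z$ extends to a $1/c$-Lipschitz right inverse on the open ball of radius $c\rho$ around $\Phi(z)$. Take $\rho=5R$ and $c=1-2\alpha$. As $\Phi$ is $1$-Lipschitz, connectedness shows that this map is also a left inverse on the ball of radius $2R$ around $z$. Thus $\phi(x)=\Phi(z+x)-\Phi(z)$ satisfies
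\begin{equation}\label{bilip}
(1-2\alpha)\|x-x'\|\le\|\phi(x)-\phi(x')\|\le\|x-x'\|
\end{equation}
for $\|x\|,\|x'\|\le2R$. Moreover, every vector of norm $s\le R$ equals $\phi(x)$ for some $\|x\|\le2s$.

By polarization, $|\ip{\phi(x)}{\phi(x')}-\ip x{x'}|\le C\alpha s^2$ whenever $\|x\|,\|x'\|\le2s$. Let $\|u\|,\|u'\|\le s\le R$ and $|\lambda|\le1$, and set
\[
d=\phi(\lambda u+u')-\lambda\phi(u)-\phi(u').
\]
Then $|\ip d{\phi(x)}|\le C\alpha s^2$ for all $\|x\|\le2s$. If $d\neq0$, choose $x$ with $\phi(x)=sd/\|d\|$. This gives $\|d\|\le C\alpha s$.

Taking $u=te$ and $u'=0$ yields $\|D_{\lambda t}(z)-D_t(z)\|\le C\alpha$ for $1/2\le|\lambda|\le1$. The same holds at $z'$. Taking $u=Re$, $u'=z'-z$ and $\lambda=1$ yields $\|D_R(z')-D_R(z)\|\le C\alpha$. We can pass from $(z,t)$ to $(z,R)$, then to $(z',R)$, and then to $(z',t')$ in $O(\log(2R/r))$ such moves.
\end{proof}

The next lemma is stated locally and for general $\mu$, so that it can be iterated.

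\begin{lemma}\label{close}
Let $f$ be convex with an $M$-Lipschitz Hessian, and let \eqref{gap} hold on the ball of radius $12\kappa R$ around $\theta_0$. Put $\alpha=\sqrt{\ell/m}$ and, for a large absolute $C$,
\[
\omega=\min\{2,\ C\alpha\log(2+\kappa MR/\mu)\}\ \ge\ \alpha\ \ge\ \kappa^{-1/2}.
\]
There is a polynomial $G$ in $H_0$ of degree $\lceil\sqrt{\kp}\log(2/\alpha)\rceil$, with $\omega I\preceq G\preceq5I$, such that the following holds for $\|\theta-\theta_0\|\le R$. Multiply the lower eigenvalues of $\nabla^2f(\theta)$ by $(1+2\omega)^2$ and the upper ones by $4\omega^2$. After sorting, these numbers agree with the eigenvalues of $G\nabla^2f(\theta)G$ within a factor $4$.
\end{lemma}
\begin{proof}
Take $\sigma=\sqrt{\ell m}$. By \eqref{jac}, $\nabla J$ is $M/\sigma$-Lipschitz. Hence $\|D_r(z)-\nabla J(z)e\|\le\alpha$ for $r=\min(\ell/M,2\kappa R)$. Also $\|\Psi(\theta)-\Psi(\theta_0)\|\le2\kappa R$. Applying Lemma \ref{rigid} to every $e$ and using \eqref{jac}, we obtain
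\begin{equation}\label{rot}
\|Q(\theta)-Q(\theta_0)\|\le C\alpha\log(2+\kappa MR/\mu).
\end{equation}

Let $r_1,\dots,r_n$ be the Chebyshev nodes of $[m,L]$, where $n$ is the stated degree, and let $q(\lambda)=\prod_i(1-\lambda/r_i)$. Classical bounds (see \cite{agz}) give $|q|\le2e^{-2n/\sqrt{\kp}}\le\alpha$ on $[m,L]$, and $\sum_i1/r_i\le n/\sqrt{mL}$. On $[0,\ell]$ we therefore have
\[
1\ge q\ge1-\alpha^2n/\sqrt{\kp}\ge1-2\alpha.
\]
Together with \eqref{rot}, this shows $\|q(H_0)-Q(\theta)\|\le\omega$.

Set $G=q(H_0)+2\omega I$ and $G_\theta=Q(\theta)+2\omega I$. Then $\omega I\preceq G\preceq5I$, and $S=G_\theta^{-1}G$ satisfies $\|S-I\|\le1/2$. The rescaled eigenvalues are exactly those of $G_\theta\nabla^2f(\theta)G_\theta$. Since
\[
G\nabla^2f(\theta)G=S^\top\big(G_\theta\nabla^2f(\theta)G_\theta\big)S,
\]
the Courant--Fischer theorem finishes the proof.
\end{proof}

\noindent\textbf{Constructing $\tilde F$:} Let $\rho=\sqrt\kappa\,(R_0+2\sqrt{p/\delta})$. Apply Lemma \ref{close} with $R=15\rho$, and put $F(w)=f(\theta_0+Gw)-f(\theta_0)$. Since $\omega^2m\ge\ell$ and $\kappa\alpha^2=\kp\km$, for $\|w\|\le3\rho$ we have
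\[
\tfrac14I\preceq\nabla^2F(w)\preceq KI,\qquad K=C\kappa\omega^2=O(\kp\km\Lambda^2).
\]
Globally, $F$ is $1/\kappa$-strongly convex. Its minimizer $w_\star$ has norm at most $\sqrt\kappa R_0$.

Fix a smooth radial cutoff $\chi$ that equals $1$ for $\|w\|\le2$ and $0$ for $\|w\|\ge3$. Fix a smooth radial convex $\varphi$ that vanishes for $\|w\|\le1$ and has $\nabla^2\varphi\succeq I$ for $\|w\|\ge2$. They can be chosen with $\chi,\nabla\chi,\nabla^2\chi,\nabla^2\varphi$ bounded independently of $p$. Define
\[
\tilde F(w)=\chi(w/\rho)F(w)+C'K\rho^2\varphi(w/\rho).
\]
For $\|w\|\le3\rho$ we have $\|\nabla F\|\le4K\rho$ and $|F|\le12K\rho^2$, so the first term has Hessian of norm $O(K)$. For a large absolute $C'$, it follows that $\frac14I\preceq\nabla^2\tilde F\preceq CKI$ everywhere. Property (ii) is immediate.

The functions $F$ and $\tilde F$ agree for $\|w\|\le\rho$. Both are $1/(4\kappa)$-strongly convex and minimized at $w_\star$. By Markov's inequality, both Gibbs laws give this ball mass at least $1-\delta$. Their conditional laws on the ball coincide, which proves (i).

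\vspace{3pt}
\noindent\textbf{Establishing \eqref{cost}:} We use the following result of \cite{ac}. A strongly log-concave and log-smooth density with condition number $K$ and known mode can be sampled to total variation error $\delta$ with $K\sqrt p\,\mathrm{polylog}(Kp/\delta)$ evaluations of the potential and its gradient.

Gradient descent finds $\hat w$ with $\|\nabla\tilde F(\hat w)\|\le\delta$ in $O(K\Lambda)$ steps. Subtracting $\ip{\nabla\tilde F(\hat w)}{w}$ from $\tilde F$ makes $\hat w$ the exact mode. By the log-Sobolev and Pinsker inequalities, this changes the law by $O(\delta)$ in total variation. Rescaling $\delta$ gives \eqref{cost}.

\vspace{3pt}
\noindent\textbf{Fixed subspace:} In \cite[Def.~3]{oymak}, the Hessian form is at least $m$ on a subspace $\mathcal S$ and at most $\ell$ on $\mathcal S^\perp$. Thus $Q(\theta)$ has rank $\dim\mathcal S^\perp$, and $m\|(I-Q(\theta))u\|^2\le\ell\|u\|^2$ for $u\in\mathcal S^\perp$. So $Q(\theta)$ is within $\alpha$ of the projection on $\mathcal S^\perp$. The right side of \eqref{rot} can be replaced by $2\alpha$, and the proof goes through with $\omega=\min(2,4\alpha)$.\qed

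\subsection{Proof of Theorem \ref{multi}}
Merging overlapping intervals does not increase the product of the endpoint ratios, so we may keep the intervals disjoint. Apply Lemma \ref{close} to the highest gap $(\ell,m)$, and let $\kappa_k$ be the ratio of the top interval. That interval is rescaled into $[\ell,C_k\ell\kappa_k\Lambda^2]$, and the others move by absolute factors.

Hence, on a ball, the Hessian spectrum of $w\mapsto f(\theta_0+Gw)$ lies in at most $k-1$ intervals. The product of their ratios has grown by a factor of at most $C_k\Lambda^2$. These intervals lie in $[1/4,C\kappa]$, and the new Hessian is $125M$-Lipschitz. Repeating this at most $k-1$ times leaves one interval, whose ratio $K$ obeys the stated bound.

Each round needs its hypothesis on a ball at most $C_k\kappa$ times larger than the ball of its conclusion. We need the final conclusion for $\|w\|\le3\rho$, where now
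\[
\rho=(C_k\kappa)^{k/2}(R_0+2\sqrt{p/\delta}).
\]
Choosing the radii backwards, they are all at most $(C_k\kappa)^k\rho$. Every logarithm in Lemma \ref{close} is then at most $C_k\Lambda$, as used above.

Each factor is a polynomial of degree at most $C_k\sqrt K\Lambda$ in the current Hessian at the origin, which is itself a polynomial in $H_0$. Their product $G$ thus has the stated degree, and $G\succeq(C_k\kappa)^{-k/2}I$. The construction of $\tilde F$ is unchanged.\qed

\subsection{Proof of Theorem \ref{rough}}
Take $\sigma=\sqrt\kappa$, so that $\alpha=\bar\kappa/\sqrt\kappa$. Call a pair $\theta,\theta'$ \emph{good} if both points are within $1/\iota$ of $\theta_0$ and $\|\theta-\theta'\|\ge\iota$. We take $c_1=Cc_0$ with $C$ large. In particular, $\omega\ge\kappa^{-1/2}$.

Call a quantity \emph{negligible} if it is at most $(c_0e^\Lambda)^{C}\iota$, with $C$ independent of $c_0$. Since $\Lambda\ge2$, a large $c_0$ makes such quantities smaller than any fixed negative power of $c_0e^\Lambda$. This lets us absorb them into the other error terms.

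\begin{lemma}\label{secant}
There are orthogonal projections $Q$ and $P=I-Q$ such that, for every good pair, the vectors $u=\theta'-\theta$ and $g=\nabla f(\theta')-\nabla f(\theta)$ satisfy
\begin{equation}\label{sec}
\max\{\|Pu\|,\|Qg\|/\sqrt\kappa\}\le\omega\,(\|u\|+\|g\|/\sqrt\kappa).
\end{equation}
\end{lemma}
\begin{proof}
We may assume $\alpha<1/4$, since otherwise $\omega\ge1$. Let $z_0=\Psi(\theta_0)$ and $A=\E\nabla J(z_0+\xi)$, where $\xi\sim\mathcal N(0,I)$. Then $A$ is symmetric and $0\preceq A\preceq I$.

For a unit vector $e$, write $\xi=\xi_\perp+te$ with $\xi_\perp\perp e$. Gaussian integration by parts in $t$ gives $Ae=\E[t^2D_t(z_0+\xi_\perp)]$. By Lemma \ref{rigid},
\[
\|Ae-D_1(z_0)\|\le C\alpha\,\E\Big[t^2\log\frac{2\max(1,\|\xi\|)}{\min(1,|t|)}\Big]\le C\alpha\log2p.
\]
By \eqref{bilip}, $\|2D_1(z_0)-e\|\ge1-2\alpha$. Taking $e$ to be an eigenvector shows that every eigenvalue of $A$ is within $C\alpha\log2p$ of $0$ or $1$. Round the eigenvalues to obtain $Q$.

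For a good pair, $d=\Psi(\theta')-\Psi(\theta)=u+g/\sqrt\kappa$ has norm in $[\iota,4\kappa/\iota]$, and $\|\Psi(\theta)-z_0\|\le2\kappa/\iota$. With $e=d/\|d\|$ we have $D_{\|d\|}(\Psi(\theta))=u/\|d\|$. Comparing this with $D_1(z_0)$ by Lemma \ref{rigid} gives $\|u-Qd\|\le\omega\|d\|$. Finally, $u-Qd=Pu-Qg/\sqrt\kappa$, and these two terms are orthogonal.
\end{proof}

\noindent\textbf{The filter is almost a projection:} By homogeneity let $\|x_0\|=1$, and put $\gamma_j=x_j-x_{j+1}$. Cocoercivity of $\nabla f$ gives $\|\gamma_j\|^2\le\ip{\gamma_j}{x_j}$. Hence $\|x_j\|\le1$ and $\sum_j\|\gamma_j\|^2\le1$. The filter queries only good pairs, so \eqref{sec} gives
\[
\max\{\|Px_j\|,\sqrt\kappa\|Q\gamma_j\|\}\le\omega(1+\sqrt\kappa\|\gamma_j\|).
\]
Summing, $\|Q(x_T-x_0)\|\le\omega(T/\sqrt\kappa+\sqrt T)$. Moreover,
\begin{align*}
\|Px_{j+1}\|^2&\le\|Px_j\|^2-\|\gamma_j\|^2+2\|Q\gamma_j\|\\
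&\le\|Px_j\|^2-\tfrac12\|\gamma_j\|^2+4\omega^2\\
&\le\big(1-\tfrac1{4\kappa\omega^2}\big)\|Px_j\|^2+5\omega^2.
\end{align*}
Thus $\|Px_T\|^2\le1/\kappa+20\kappa\omega^4\le9\omega^2T$. If $T\le\kappa$, we conclude that every realization satisfies
\begin{equation}\label{path}
\|x_T-Qx_0\|\le5\omega\sqrt T.
\end{equation}
If $T>\kappa$, the right side exceeds $2$ and \eqref{path} is trivial.

Let $\bar H=\E\nabla^2f(U_0)$ and $B=(I-\bar H/\kappa)^T\succeq0$, the $T$th power. A shift of length at most $\iota$ changes the law of $U_j$ by at most $p\iota$ in total variation. Therefore $\|\E[\gamma_j\mid x_j]-\bar Hx_j/\kappa\|\le p\iota$, and $\|\E x_T-Bx_0\|\le Tp\iota$. With \eqref{path}, this gives $\|B-Q\|\le\beta$. The symmetric matrix $G=B+2\beta I\succeq2\beta I$ then satisfies
\begin{equation}\label{est}
\|\hat G(x)-Gx\|\le2\beta\|x\|,\quad \|\E\hat G(x)-Gx\|\le Tp\iota\|x\|.
\end{equation}

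\noindent\textbf{Changing coordinates:} Write $\theta=\theta_\star+Gw$ and $F(w)=f(\theta)$. For a good pair, with $\Delta$ denoting differences, put
\[
\mathcal E=\ip gu=\ip{\Delta\nabla F}{\Delta w}.
\]
Then $\|u\|^2\le\mathcal E$ and $\|g\|^2\le\kappa\mathcal E$. Since $\|(Q+2\beta I)^{-1}G-I\|\le1/2$, Lemma \ref{secant} gives
\begin{align*}
\|\Delta w\|&\le2\|u\|+\|Pu\|/\beta\le4\sqrt{\mathcal E},\\
\|\Delta\nabla F\|&=\|Gg\|\le\|Qg\|+3\beta\|g\|\le\sqrt{b\,\mathcal E}.
\end{align*}
For \emph{every} pair we can therefore write $\Delta\nabla F/b=a+\epsilon$, where
\begin{equation}\label{sector}
\ip a{\Delta w}\ge\max\{\|a\|^2,\ \|\Delta w\|^2/(16b)\}.
\end{equation}
Here $\epsilon=0$ for good pairs, and $a=\Delta w/b$ for all others.

We apply this only to points that are iterates, equal $\theta_\star$, or have law $\pi$. For such pairs, $\epsilon$ is negligible in $L^2$. Indeed, $\|\epsilon\|\le(c_0e^\Lambda)^C\|\theta-\theta'\|$. If the pair is not good, then either $\|\theta-\theta'\|<\iota$, or the point farther from $\theta_0$ is some $X\sim\pi$ lying outside the ball of radius $1/\iota$. The second case is covered by
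\[
\E\big[\|X-\theta_0\|^2\,1_{\|X-\theta_0\|>1/\iota}\big]\le\iota^2\,\E\|X-\theta_0\|^4.
\]

\noindent\textbf{Coupling with the diffusion:} We use the coordinates and synchronous coupling of \cite{cheng}. Let $Z=(w,w+v)$ and $V(Z)=(v,-v-\nabla F(w)/b)$. The diffusion
\[
dY_t=V(Y_t)\,dt+(0,2b^{-1/2}dW_t)
\]
preserves the density proportional to $\exp(-F(w)-b\|v\|^2/2)$. Run it in stationarity, and take the $\xi_n$ in \eqref{alg} to be the normalized increments of $W$ over steps of length $h$.

For two states, $\Delta V=V'-(0,\epsilon)$ with $V'=(\Delta v,-\Delta v-a)$. By \eqref{sector}, $\|V'\|\le C\|\Delta Z\|$ and
\begin{align}
\ip{V'}{\Delta Z}&=-\|\Delta v\|^2-\ip a{\Delta w}-\ip a{\Delta v}\nonumber\\
&\le-\tfrac12\|\Delta v\|^2-\tfrac12\ip a{\Delta w}\le-\lambda\|\Delta Z\|^2,\label{contr}
\end{align}
where $\lambda=1/(96b)$.

In stationarity, $\E\|v\|^2=p/b$ and $\E\ip{\nabla F(w)}w=p$. Applying \eqref{sector} to the pair $(w,0)$ yields $\E\|V(Y_t)\|^2\le Cp/b$. With $d_n=\E\|Z_n-Y_{nh}\|^2$, it follows that
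\[
\E\|V(Z_n)\|^2\le C(d_n+p/b).
\]
Before any reset, the next difference $Z_{n+1}-Y_{(n+1)h}$ equals $Z_n-Y_{nh}+hV'$ plus three errors.
\begin{enumerate}
\item The term $-h(0,\epsilon)$, which is negligible in $L^2$.
\item The filter error. By \eqref{est} and $G\succeq2\beta I$,
\begin{align*}
\|G^{-1}\hat G(v)-v\|&\le\|v\|,\\
\|\hat G(\nabla f)-\nabla F\|&\le\|\nabla F\|.
\end{align*}
So this error has norm at most $Ch\|V(Z_n)\|$. Its conditional mean is at most a negligible multiple of $\|V(Z_n)\|$.
\item The discretization error $-\int_{nh}^{(n+1)h}(V(Y_t)-V(Y_{nh}))\,dt$. Over one step, the increment of $w$ and the drift part of the increment of $v$ have $L^2$ norm at most $Ch\sqrt{p/b}$. Also $\|a\|\le\|\Delta w\|$. Hence this error is a conditionally centered Brownian term with second moment at most $Ch^3p/b$, plus a term with second moment at most $Ch^4p/b$.
\end{enumerate}

Take $c_2$ small, so that $h$ is at most a small multiple of $\lambda$. By \eqref{contr}, the main term has second moment at most $(1-2\lambda h+Ch^2)d_n$. The conditionally centered errors are orthogonal to it and contribute at most $Ch^2(d_n+p/b)$. For the remaining errors we use
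\[
\|x+y\|^2\le(1+\tfrac{\lambda h}2)\|x\|^2+(1+\tfrac2{\lambda h})\|y\|^2.
\]
Absorbing negligible terms and using $h^3/\lambda\le h^2$, we obtain
\begin{equation}\label{rec}
d_{n+1}\le(1-\lambda h)d_n+Ch^2p/b.
\end{equation}

A reset occurs only at distance more than $1/(\iota\|G\|)$ from $Z_0$. It can therefore increase the distance to $Y$ only if $\|Y-Z_0\|>1/(2\iota\|G\|)$. This adds at most $4\iota^2\|G\|^2\,\E\|Y-Z_0\|^4$ to $d_{n+1}$, which is negligible. So \eqref{rec} also holds with resets.

Since $\|G^{-1}\|\le\sqrt\kappa$, we have $d_0\le C\kappa(R_0^2+p)$. Iterating \eqref{rec} with $c_3$ large gives
\[
d_N\le e^{-\lambda hN}d_0+Chp\le Chp.
\]
Let $X\sim\pi$ be the $\theta$-coordinate of $Y_{Nh}$. By \eqref{sector}, the left side of \eqref{energy} is at most $bd_N$ plus a negligible term. This is at most $\delta^2p$ for small $c_2$. The algorithm uses $(4T+1)N$ gradients, where $T=O(\bar\kappa^2\Lambda^3)$ and $b=O(\bar\kappa^4\Lambda^5)$, which gives the stated count.\qed

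\section{Conclusions}

A bimodal Hessian makes sampling, like minimization, polylogarithmic in the condition number. Adding noise to the unstable cycle can bias it, but stabilizing the increment before the large step avoids this. Neither a fixed subspace nor a bound on the cross-smoothness is required, because the gap itself limits the rotation of the eigenspaces.

Several questions remain open. We have no matching lower bound in $\kp$ and $\km$. We do not know whether the cost $\tilde O(\sqrt p)$ at high accuracy is attainable under Definition \ref{bim} alone. Our proofs also use exact gradients and need the gap far beyond the region where $\pi$ is concentrated. Relaxing these two requirements would bring the results closer to the use of cyclical rates in Bayesian learning.

\end{document}
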